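\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\bI}{\mathbf I}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\newcommand{\poly}{\mathrm{poly}}

\title{Upper and Lower Bounds on the Moments\\ of the Smoothed Shadow Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smoothed complexity of the shadow vertex simplex method is governed by the number $N$ of edges in a fixed planar section of the convex hull of $n$ Gaussian points in $\R^d$ with standard deviation $\sigma$. Huiberts, Lee and Zhang showed that $\E N=O(\sigma^{-3/2}d^{13/4}\log^{5/4}n)$. We strengthen their theorem to a bound on every moment. The root mean square of $N$ is $O(\sigma^{-1}d^2\log n)$, and for every integer $p\ge2$,
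\[
(\E N^p)^{1/p}\le 2^{O(p)}\,\poly\big(d,\log(n/\sigma)\big)\cdot\min\big(d^{3p/2}\sigma^{-1},\ \sigma^{-2}\big).
\]
In particular, the probability that $N$ exceeds a fixed polynomial by a factor $t$ is $e^{-\Omega(\log^2t)}$.

We also prove that both exponents of $\sigma$ are optimal. For every $\eps>0$ there are instances with $n=2d\le\sigma^{-\eps}$ on which $\E N\ge\sigma^{-1+\eps}$ and $(\E N^p)^{1/p}\ge\sigma^{-2+\eps}$, where $p$ depends only on $\eps$.
\end{abstract}

\section{Introduction}

The simplex method solves a linear program by a sequence of pivot steps between adjacent bases. The classical pivot rules need exponentially many steps on specially designed inputs, but such behaviour is rarely met in applications. Spielman and Teng \cite{ST04} proposed smoothed analysis to account for this. An adversary chooses the constraints, Gaussian noise of standard deviation $\sigma$ is added to them, and one bounds the expected number of pivot steps.

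An expectation says little about how rare the bad inputs are. To guarantee a running time with probability $1-\delta$, Markov's inequality charges a factor $1/\delta$. Restarting does not redraw the noise, because the noise is part of the input. This paper studies the higher moments and the tail.

\paragraph{The Shadow Size}
The shadow vertex rule visits the vertices of $\{x:a_i^\T x\le1,\ i\in[n]\}$ that are optimal for the objectives on a line segment. If the segment spans the plane $W$, then distinct visited vertices give distinct edges of the polygon $\conv(a_1,\dots,a_n)\cap W$.

An \emph{instance} consists of integers $n>d\ge2$, a two-dimensional linear subspace $W\subseteq\R^d$, and independent points $a_i\sim\mathcal N(\bar a_i,\sigma^2I)$ with $\|\bar a_i\|\le1$. We write
\[
N=\operatorname{edges}\big(\conv(a_1,\dots,a_n)\cap W\big),\qquad \|N\|_p=(\E N^p)^{1/p}.
\]
The main theorem of Huiberts, Lee and Zhang \cite{HLZ} states that $\E N=O(\sigma^{-3/2}d^{13/4}\log^{5/4}n)$ when $d\ge3$ and $\sigma\le1/(8d\sqrt{\log n})$.

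\subsection{Our Results}

All upper bounds assume $\sigma\le1/\sqrt{d\ln n}$. Larger noise reduces to this case, since scaling all points leaves $N$ unchanged. Our first result gives a smaller bound than that of \cite{HLZ}, and it covers the standard deviation as well as the mean.

\begin{theorem}[Second moment]\label{thm:second}
For every instance and every $t\ge2$,
\[
\Pr\big[N\ge t\,\sigma^{-1}d^2\ln n\big]=O(t^{-3}\ln t).
\]
Consequently $\|N\|_2=O(\sigma^{-1}d^2\ln n)$.
\end{theorem}

Our main result bounds all moments, with polylogarithmic dependence on $n$.

\begin{theorem}[All moments]\label{thm:main}
For every instance and every integer $p\ge2$,
\begin{align}
\|N\|_p&=O\big((80d)^{3p/2}\,\sigma^{-1}d^4\ln^{3/2}n\big),\label{eq:main1}\\
\|N\|_p&=O\big(2^{10p}\,\sigma^{-2}d^9\ln^4(n/\sigma)\big).\label{eq:main2}
\end{align}
The implied constants are absolute.
\end{theorem}

We have $N\le\delta^{-1/p}\|N\|_p$ with probability at least $1-\delta$. Taking $p=2+\lfloor\sqrt{\ln(1/\delta)/\ln d}\rfloor$ in \eqref{eq:main1}, and $p=2+\lfloor\sqrt{\ln(1/\delta)}\rfloor$ in \eqref{eq:main2}, replaces the factor $1/\delta$ by a subpolynomial one.

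\begin{corollary}\label{cor:tail}
For $0<\delta\le1/2$, each of the following holds with probability at least $1-\delta$:
\[
N\le e^{O(\sqrt{\ln d\,\ln(1/\delta)})}\,\sigma^{-1}d^7\ln^{3/2}n,
\qquad
N\le e^{O(\sqrt{\ln(1/\delta)})}\,\sigma^{-2}d^9\ln^4(n/\sigma).
\]
\end{corollary}

One might hope to combine the noise dependence of \eqref{eq:main1} with the fixed power of $d$ in \eqref{eq:main2}. Our last result rules this out.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\eps\in(0,1)$ there is an integer $p=O(\eps^{-3})$, and there are instances with arbitrarily small $\sigma$ and $n=2d\le\sigma^{-\eps}$, such that
\[
\E N\ge\sigma^{-1+\eps}\qquad\text{and}\qquad\|N\|_p\ge\sigma^{-2+\eps}.
\]
\end{theorem}

Thus the exponent of $\sigma$ in \eqref{eq:main1} is optimal for each $p$, and the exponent of $d$ there has to be $\Omega(p^{1/3})$. Moreover, if a bound $\|N\|_p\le C_p(nd)^{a}\sigma^{-\alpha}$ holds for all $p$ with fixed $a$ and $\alpha$, then $\alpha\ge2$. Table~\ref{tab} lists the bounds.

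\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Reference}&\textbf{Bound for small $\sigma$}&\textbf{Quantity}&\textbf{Plane}\\\hline
\cite{ST04}&$O(\sigma^{-6}d^3n)$&mean&fixed\\
\cite{Ver09}&$O(\sigma^{-4}d^3)$&mean&fixed\\
\cite{DH}&$O(\sigma^{-2}d^2\log^{1/2}n)$&mean&fixed\\
\cite{HLZ}&$O(\sigma^{-3/2}d^{13/4}\log^{5/4}n)$&mean&fixed\\
\cite{BH}&$O(\sigma^{-1/2}d^{11/4}\log^{7/4}n)$&mean&semi-random\\\hline
Theorem~\ref{thm:second}&$O(\sigma^{-1}d^2\log n)$&$\|N\|_2$&fixed\\
Theorem~\ref{thm:main}&$d^{O(p)}\sigma^{-1}\log^{3/2}n$&$\|N\|_p$&fixed\\
Theorem~\ref{thm:main}&$2^{O(p)}\sigma^{-2}d^9\log^4(n/\sigma)$&$\|N\|_p$&fixed\\\hline
Theorem~\ref{thm:lower}&at least $\sigma^{-2+O(p^{-1/3})}$&$\|N\|_p$&fixed\\\hline
\end{tabular}
\caption{Bounds on the smoothed shadow size.}\label{tab}
\end{table}

\paragraph{Pivot steps}
Dadush and Huiberts \cite[Section 4]{DH} describe a complete simplex method that combines Borgwardt's dimension-by-dimension Phase I with Vershynin's interpolation Phase II. Apart from $O(d)$ steps, it follows at most $d$ shadow paths. For $n\ge d+2$, each of them belongs to an instance in our sense, of dimension at most $d+1$ and noise at least $\sigma/2$. By Minkowski's inequality our moment bounds, taken with these parameters and multiplied by $O(d)$, hold for its number of pivot steps.

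\paragraph{What remains open}
We have not optimized the powers of $d$. The dependence on $\delta$ is also not settled, although it cannot be polylogarithmic. Indeed, \cite[Section 6]{HLZ} gives $4d-13$ points whose section keeps $\Omega(2^d)$ edges when each point moves by at most $4^{-d}$ in $\ell_1$ norm. For $\sigma=1/d$ this event has probability $e^{-O(d^3)}$. So the exponent $\sqrt{\ln(1/\delta)}$ in the second bound of Corollary~\ref{cor:tail} cannot be lowered to $o(\ln^{1/3}(1/\delta))$.

\subsection{Related work}

\paragraph{Shadow bounds}
The closest works are \cite{HLZ} and the later paper of Bach and Huiberts \cite{BH}. The latter chooses one objective at random and obtains noise dependence $\sigma^{-1/2}$ for the mean. That is smaller than our bounds, but by Theorem~\ref{thm:lower} it cannot hold for a fixed plane.

We use several ideas from these papers. Charging an edge to either perimeter or angle is due to \cite{HLZ}, and Lemma~\ref{lem:pack} is a projectively invariant form of that argument. Separating neighbours by the product of a multiplier and a slack is due to \cite{BH,BBHK}. Lemmas~\ref{lem:slack} and~\ref{lem:mult} extend to several edges the single-edge estimates of \cite{HLZ}, which build on \cite{ST04}.

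\paragraph{Higher moments}
Bonnet et al.\ \cite{BDGHL} proved concentration of the shadow size for a Poisson process on the sphere. Higher moments in a smoothed model were bounded for Pareto sets by R\"oglin and Teng \cite{RT} and by Brunsch and R\"oglin \cite{BR}. We know of no earlier polynomial bound on the variance of the smoothed shadow size.

\paragraph{Constructions}
Our lower bound iterates a sawtooth map. This device is familiar from deformed products \cite{AZ} and from depth separations for neural networks \cite{Tel}.

\subsection{Proof Overview}

\subsubsection{Upper Bounds}
Every edge has a vector of multipliers and a vector of slacks. If all their nonzero entries were of order at least $\sigma$, there would be $O(1/\sigma)$ edges. For one edge at a time, this can be arranged by moving the points slightly. The $p$th moment counts $p$-tuples of edges, and a motion that helps one edge of a tuple may destroy the others.

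We use four dilations that fix all $p$ facet hyperplanes. They apply to a point that lies in none of the facets, to a point that lies in all of them, to two points that lie only in the first, and to two points that lie in all but the first. These patterns look special, but a random tuple produces them often enough. For example, a point used by at most half of the edges is avoided by $p-1$ random edges with probability at least $2^{1-p}$.

As a result, rarely used points have large slacks, and their multipliers are comparable to one another up to a factor of about $1/\sigma$. For frequently used points the roles are reversed. Each of the two groups then contributes a factor $1/\sigma$ to the edge count. If ``frequently'' means a fraction $1-O(1/d)$ of the edges, then most edges use the entire second group, and its factor disappears.

\subsubsection{Lower Bound}
We build a program with constantly many variables whose output oscillates almost $1/\sigma$ times, robustly under noise. We feed this output into the dual of a second copy, which has constantly many rows besides its sign constraints. The coupling has to be much weaker than the noise. However, it involves only constantly many coefficients, so the noise leaves it intact with probability polynomial in $\sigma$. In that event the two oscillation counts multiply.

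\section{Preliminaries}

In Sections 2--5, $C$ and $c$ denote positive absolute constants whose values may vary.

\subsection{Edges, Multipliers and Slacks}

For a $d$-element set $I\subseteq[n]$ let $F_I=\conv(a_i:i\in I)$. Let $E_I$ be the event that $F_I$ meets $W$ and all points lie in one closed halfspace bounded by $\aff F_I$. Let $\cE$ be the family of sets $I$ for which $E_I$ holds.

We use the standard non-degeneracy properties, which hold almost surely (see \cite[Section 2]{HLZ}). Any $d+1$ points are affinely independent. If $W$ meets $F_I$, it does so transversally, in a segment through the relative interior of $F_I$. The segments $F_I\cap W$ with $I\in\cE$ are exactly the edges of the polygon. We therefore call the members of $\cE$ edges, and $N=|\cE|\le n^d$. Null sets are ignored from now on.

\begin{definition}
For $I\in\cE$, the \emph{multiplier vector} $y^I\in[0,1]^n$ holds the barycentric coordinates in $F_I$ of the midpoint of $F_I\cap W$, extended by zero outside $I$. The \emph{slack vector} $s^I\in[0,1]^n$ is given by
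\[
s^I_k=\frac{\operatorname{dist}(a_k,\aff F_I)}{\max_l\operatorname{dist}(a_l,\aff F_I)}.
\]
\end{definition}

The support of $y^I$ is $I$, and the support of $s^I$ is its complement. Hence
\begin{equation}\label{eq:gap}
\langle y^I,s^J\rangle=\sum_{i\in I\setminus J}y^I_is^J_i\le1.
\end{equation}
We will also use that a nonnegative affine function on a segment never exceeds twice its value at the midpoint.

\subsection{Dilations of Gaussian Points}

Fix an integer $p\ge1$ and set
\[
\Lambda=100pd\ln n,\qquad R=1+\sigma\sqrt\Lambda\le11\sqrt p,\qquad L=R\sqrt\Lambda/\sigma,\qquad\omega=n^{-10pd}.
\]
Then $d\le\Lambda\le L=O(p\sqrt{d\ln n}/\sigma)$. Call $a_i$ \emph{typical} if $\|a_i-\bar a_i\|\le\sigma\sqrt\Lambda$, and let $\cG$ be the event that all points are typical. Typical points have norm at most $R$. A standard Gaussian $g\in\R^d$ satisfies $\Pr[\|g\|\ge\sqrt d+x]\le e^{-x^2/2}$, so $\Pr[\neg\cG]\le\omega$.

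Let $S\subseteq[n]$ be nonempty. Let the \emph{centre} $z$ be a fixed vector, a point $a_k$ with $k\notin S$, or the centroid of a fixed subset of the points indexed by $S$. The \emph{expansion} $\phi_t$ replaces $a_i$ by $z+e^t(a_i-z)$ for all $i\in S$. The \emph{contraction} uses $e^{-t}$ instead. The centre does not move, so either family is a one-parameter group of affine maps on configurations $A=(a_1,\dots,a_n)$.

\begin{lemma}[Dilation lemma]\label{lem:dil}
Let $\phi_t$ be an expansion or a contraction, and let $0<T\le1/(L|S|)$. Let $B$ and $E$ be events such that for every $A\in B$:
\begin{enumerate}
\item the points indexed by $S$ are typical and $\|z\|\le R$;
\item $\phi_t(A)\in E$ for all $t\in[T/2,T]$;
\item the set of return times $\{t\in[0,T]:\phi_t(A)\in B\}$ has measure at most $\eps$.
\end{enumerate}
Then $\Pr[B]\le C(\eps/T)\Pr[E]$.
\end{lemma}

\begin{proof}
For $A\in B$ and $t\le T$, each point of $S$ moves by at most $4Rt\le4\sigma/(|S|\sqrt\Lambda)$. Its log-density therefore drops by at most $4/|S|+8/(\Lambda|S|^2)\le5/|S|$. The Jacobian of $\phi_t$ is at least $e^{-td|S|}\ge e^{-1}$. So $\Pr[\phi_t(B)]\ge e^{-6}\Pr[B]$, and
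\[
\frac T2e^{-6}\Pr[B]\le\int_{T/2}^T\Pr[\phi_t(B)]\,dt=\E\,\big|\{t\in[T/2,T]:\phi_{-t}(A)\in B\}\big|.
\]
The set on the right is empty unless $A\in E$. If it contains $t_0$, then for each of its elements $t\le t_0$ the number $t_0-t$ is a return time of $\phi_{-t_0}(A)$. Letting $t_0$ approach the supremum shows that the set has measure at most $\eps$.
\end{proof}

\section{Counting Separated Edges}

All our upper bounds rest on the following deterministic statement. The freedom to choose the weights will matter for higher moments.

\begin{lemma}[Packing lemma]\label{lem:pack}
Let $\cF\subseteq\cE$, let $u_I,v_I>0$ for $I\in\cF$, and put $M_{IJ}=\langle y^I,s^J\rangle/(u_Iv_J)$. Let $0<\gamma\le1$. If $M_{IJ}\le1$ and $M_{IJ}+M_{JI}\ge\gamma$ for all distinct $I,J\in\cF$, then $|\cF|\le11/\sqrt\gamma$.
\end{lemma}

\begin{proof}
Assume $|\cF|\ge3$. Let $w_I$ be the midpoint of edge $I$, and let $\ell_J$ be the affine function with $\ell_J(a_k)=s^J_k$ for all $k$. Then $\langle y^I,s^J\rangle=\ell_J(w_I)$. Put $x_I=(w_I,1)/u_I\in W\times\R\cong\R^3$, and let $\lambda_J$ be the linear functional with $\lambda_J(w,1)=\ell_J(w)/v_J$. Thus $M_{IJ}=\lambda_J(x_I)$.

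The vectors $x_I$ span $\R^3$. Use three of them with the largest absolute determinant as a basis. By Cramer's rule every $x_I$ has coordinates in $[-1,1]$. The dual coordinates of every $\lambda_J$ are entries of $M$, so they lie in $[0,1]$. In these coordinates all the vectors have norm at most $\sqrt3$. Let $\hat x_I,\hat\lambda_I$ be their normalizations. Since $M_{II}=0$, for distinct $I,J$ we get
\[
\gamma/3\le\langle\hat x_I,\hat\lambda_J\rangle+\langle\hat x_J,\hat\lambda_I\rangle
=\langle\hat x_I-\hat x_J,\hat\lambda_J-\hat\lambda_I\rangle\le\|\hat x_I-\hat x_J\|\,\|\hat\lambda_I-\hat\lambda_J\|.
\]
Order $\cF$ cyclically along the polygon. The $\hat x_I$ lie in this order on the boundary of the cone over the polygon, and the $\hat\lambda_I$ lie in this order on the boundary of the dual cone. Each cone cuts the unit sphere in a convex spherical polygon, whose perimeter is at most $2\pi$. Take square roots, sum over consecutive pairs and apply Cauchy--Schwarz. This gives $|\cF|\sqrt{\gamma/3}\le2\pi$.
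\end{proof}

\section{Upper Bound on the Second Moment}

We state the two estimates of this section for tuples, because the next section needs them in that form. Fix a tuple $\bI=(I_1,\dots,I_p)$ of $d$-element sets, with repetitions allowed. Write
\[
E_\bI=\bigcap_jE_{I_j},\qquad U=\bigcup_jI_j,\qquad V=\bigcap_jI_j,\qquad a_U=(a_i)_{i\in U}.
\]

\begin{lemma}[Points in no facet]\label{lem:slack}
For almost every $a_U$ and every $\eps>0$,
\[
\Pr\big[E_\bI,\ \cG,\ \exists k\notin U:s^{I_1}_k<\eps\ \big|\ a_U\big]\le C\eps L\Lambda\Pr[E_\bI\mid a_U]+\omega.
\]
\end{lemma}

\begin{lemma}[Points in every facet]\label{lem:mult}
For every $\eps>0$,
\[
\Pr\big[E_\bI,\ \cG,\ \exists i\in V:y^{I_1}_i<\eps\big]\le C\eps Lpd^2\Pr[E_\bI].
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Take $p=1$, so that $U=V=I$. Let $K_1=CL\Lambda$ and $K_2=CLd^2$ be the factors in the two lemmas, with $C\ge1$, and put $M=\sqrt{K_1K_2}=O(\sigma^{-1}d^2\ln n)$. For an edge $I$ let $\alpha_I=\min_{i\in I}y^I_i$ and $\beta_I=\min_{k\notin I}s^I_k$.

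Let $0<\eps\le1$ and $\gamma=\eps/M^2$. The number $\alpha_I$ is determined by $a_I$. We apply Lemma~\ref{lem:slack} with threshold $\gamma/\alpha_I$, and then Lemma~\ref{lem:mult}:
\begin{align*}
\Pr[E_I,\ \alpha_I\beta_I<\gamma]
&\le2\omega+\E\big[1_{E_I}\min(1,\gamma K_1/\alpha_I)\big]
=2\omega+\int_0^1\Pr[E_I,\ \alpha_I<\gamma K_1/x]\,dx\\
&\le3\omega+\Pr[E_I]\int_0^1\min(1,\eps/x)\,dx
=3\omega+\eps\ln(e/\eps)\Pr[E_I].
\end{align*}
If distinct edges $I,J$ both have $\alpha\beta\ge\gamma$, then \eqref{eq:gap} gives
\[
\langle y^I,s^J\rangle+\langle y^J,s^I\rangle\ge\alpha_I\beta_J+\alpha_J\beta_I\ge2\gamma.
\]
By Lemma~\ref{lem:pack} with unit weights, there are at most $11M/\sqrt\eps$ such edges. Summing over $I$,
\[
\E\big(N-11M/\sqrt\eps\big)_+\le\eps\ln(e/\eps)\,\E N+3n^{-9d}.
\]
The choice $\eps=1/10$ shows $\E N=O(M)$. The choice $\eps=t^{-2}$ and Markov's inequality then give $\Pr[N\ge12tM]=O(t^{-3}\ln t+n^{-9d})$. This probability is zero for $t>n^d$, so the last term can be dropped. Rescaling $t$ gives the stated tail bound, and integrating it bounds $\E N^2$.
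\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slack}]
We may assume $\eps\le1/(4L)$ and $\Pr[E_\bI\mid a_U]>0$. Given $a_U$, the event $E_\bI$ says that the remaining points lie in an intersection $K$ of halfspaces bounded by the hyperplanes $\aff F_{I_j}$. If $|U|>d$, the points of $U$ determine these halfspaces. If $|U|=d$, there are two choices of $K$, and they give disjoint events. We treat each choice separately.

Let $q_k=\Pr[a_k\in K]$ and $Q=\prod_{k\notin U}q_k$. If $Q<e^{-\Lambda}$, this choice contributes at most $\omega/2$, so assume $Q\ge e^{-\Lambda}$. Let $h$ be the signed distance to $\aff F_{I_1}$ that is nonnegative on $K$. Let $z$ maximize $h$ over the points of $K$ of norm at most $R$; if there are none, the event in question is empty. When all points are typical and in $K$, the inequality $s^{I_1}_k<\eps$ implies the event
\[
B_k=\{a_k\text{ is typical},\ a_k\in K,\ h(a_k)<\eps h(z)\}.
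\]

Apply Lemma~\ref{lem:dil} to the single point $a_k$, with centre $z$ and $T=1/L$. Contraction keeps $a_k$ in $K$, and for $t\ge2\eps$ it makes $h(a_k)\ge(1-e^{-t})h(z)\ge\eps h(z)$. Expansion for a time $t\ge2\eps$ makes $h(a_k)<(1-e^t(1-\eps))h(z)\le0$, so it moves $a_k$ out of $K$. The two applications give
\[
\Pr[B_k]\le C\eps L\min(q_k,1-q_k)\le2C\eps L\,q_k\ln(1/q_k).
\]
By independence, this choice of $K$ contributes at most
\[
\sum_{k\notin U}\Pr[B_k]\,Q/q_k\le2C\eps L\,Q\ln(1/Q)\le2C\eps L\Lambda Q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mult}]
Assume $V\ne\emptyset$, and expand the points of $U$ about the centroid of the points of $V$. This centre lies in every $F_{I_j}$. So all $p$ hyperplanes stay fixed, no point changes sides, and every $F_{I_j}$ grows. Hence $E_\bI$ is preserved.

At time $t$, the old midpoint of the first edge has barycentric coordinates $e^{-t}y^{I_1}+(1-e^{-t})1_V/|V|$. At the new midpoint, every coordinate in $V$ is therefore at least $(1-e^{-t})/(2d)\ge t/(4d)$. All return times are thus at most $4d\eps$. Apply Lemma~\ref{lem:dil} with $T=1/(Lpd)$.
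\end{proof}

\section{Upper Bound on All Moments}

Let $p\ge2$. We may assume $\E N^p\ge1$. Define a probability measure on pairs $(A,\bI)$ by
\[
\nu[X]=\frac1{\E N^p}\sum_\bI\Pr[E_\bI,\ (A,\bI)\in X].
\]
Under $\nu$ the law of $A$ is weighted by $N^p$, and given $A$ the edges $I_1,\dots,I_p$ are independent and uniform in $\cE$. An event of probability $q$ that depends only on $A$ has $\nu$-probability at most $n^{pd}q$.

Fix a parameter $\eta\in[1/(40d),1/4]$. The \emph{frequency} $f_i$ of an index $i$ is the fraction of the edges that contain it. Call $i$ \emph{light} if $f_i\le1-2\eta$, and \emph{heavy} otherwise. For a small absolute constant $c$, put
\[
\tau=\frac{c\,\eta^p}{Lpd^2\ln n},\qquad\rho=\frac{c\,(\eta/2)^p\,\tau}{d^2},\qquad\gamma=\frac{\tau\rho}d,\qquad H=\frac{11}{\sqrt\gamma}.
\]
Since $p^2=O(2^p)$, we have
\begin{equation}\label{eq:H}
H=O\big((2/\eta)^{3p/2}\,\sigma^{-1}d^4\ln^{3/2}n\big).
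\end{equation}

\begin{definition}
An edge $I$ is \emph{sound} if
\begin{itemize}
\item $s^I_i\ge\tau$ for all $i\notin I$ with $f_i\le1-\eta$, and
\item $y^I_i\ge\tau$ for all $i\in I$ with $f_i\ge\eta$.
\end{itemize}
A sound edge is \emph{good} if in addition
\begin{itemize}
\item $y^I_i\ge\rho\,y^I_k$ for all light $i,k\in I$, and
\item $s^I_i\ge\rho\,s^I_k$ for all heavy $i,k\notin I$.
\end{itemize}
\end{definition}

The theorem follows from one deterministic and one probabilistic lemma.

\begin{lemma}[Few edges are good]\label{lem:few}
At most $H$ good edges contain all the heavy indices. If all nonzero slacks of all edges are at least $2^{-b}$, where $b\ge1$, then there are $O(bH^2)$ good edges in total.
\end{lemma}

\begin{lemma}[A random edge is good]\label{lem:most}
$\nu[\cG,\ I_1\text{ is good}]\ge0.9$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $I_1$ lies, with $\nu$-probability at least $0.8$, in a family of at most $H'$ edges determined by $A$. Then $0.8\,\E N^p\le H'\,\E N^{p-1}$, and H\"older's inequality gives $\|N\|_p\le H'/0.8$.

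For \eqref{eq:main1}, take $\eta=1/(40d)$. The frequencies sum to $d$, so at most $2d$ indices are heavy. The fraction of edges that miss some heavy index is at most $2d\cdot2\eta=0.1$. The two lemmas allow $H'=H$, and \eqref{eq:H} gives the claim.

For \eqref{eq:main2}, take $\eta=1/4$. The probability that some point is within distance $\sigma\omega$ of the hyperplane through $d$ other points is at most $n^{d+1}\omega$. Its $\nu$-probability is therefore below $0.1$. Outside this event, and on $\cG$, all nonzero slacks are at least $\sigma\omega/(2R)$. So we may take $H'=O(pd\ln(n/\sigma)H^2)$. Now use \eqref{eq:H} and $p\,8^{3p}\le2^{10p}$.
\end{proof}

\subsection{Deterministic Bound on the Number of Good Edges}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Split each edge into its \emph{light part} and its \emph{heavy part}. Put
\[
u_I=\sum_{k\text{ light}}y^I_k,\qquad v_I=\max_{k\text{ heavy}}s^I_k,
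\]
where an empty maximum is $0$. In the sum \eqref{eq:gap}, the light indices contribute at most $u_I$ and the heavy indices at most $v_J$. For good edges $I,J$ we also have
\begin{align}
\langle y^I,s^J\rangle&\ge(\rho u_I/d)\,\tau=\gamma u_I&&\text{if $I\setminus J$ contains a light index},\label{eq:light}\\
\langle y^I,s^J\rangle&\ge\tau\,\rho v_J\ge\gamma v_J&&\text{if $I\setminus J$ contains a heavy index}.\label{eq:heavy}
\end{align}

Consider two or more good edges with a common heavy part. Each has $u_I>0$, and only light indices contribute to \eqref{eq:gap}. So $\gamma u_I\le\langle y^I,s^J\rangle\le u_I$ for distinct $I,J$. By Lemma~\ref{lem:pack} with weights $(u_I,1)$, at most $H$ good edges share a heavy part. This proves the first claim. In the same way, \eqref{eq:heavy} and the weights $(1,v_I)$ show that at most $H$ good edges share a light part.

Now fix $\mu>0$ and consider the good edges with $\mu/2<\max(u_I,v_I)\le\mu$. All products \eqref{eq:gap} among them are at most $2\mu$. From those with $u_I>\mu/2$, choose one representative for each light part that occurs. For two representatives, \eqref{eq:light} applies in at least one order, so
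\[
\langle y^I,s^J\rangle+\langle y^J,s^I\rangle\ge\gamma\mu/2.
\]
Lemma~\ref{lem:pack} with weights $(2\mu,1)$ bounds the number of representatives by $2H$. They account for at most $2H^2$ edges. The edges with $v_I>\mu/2$ are counted in the same way through their heavy parts.

An edge with $v_I=0$ contains all heavy indices. Every other edge has $2^{-b}\le\max(u_I,v_I)\le1$, so $O(b)$ values of $\mu$ suffice.
\end{proof}

\subsection{Randomized Lower Bounds for Ratios}

Rarely used points may all have tiny multipliers, and frequently used points may all have tiny slacks. The next lemma compares two points of the same kind.

\begin{lemma}\label{lem:ratio}
Fix a tuple $\bI$ and distinct indices $i,k$.
\begin{enumerate}
\item[(a)] If $i$ and $k$ lie in $I_1$ and in none of $I_2,\dots,I_p$, then
\[
\Pr\big[E_\bI,\ \cG,\ y^{I_1}_i<\rho y^{I_1}_k,\ \ s^{I_j}_k\ge\tau\ \forall j\ge2\big]\le C(\rho/\tau)\Pr[E_\bI].
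\]
\item[(b)] If $i$ and $k$ lie in all of $I_2,\dots,I_p$ and not in $I_1$, then
\[
\Pr\big[E_\bI,\ \cG,\ s^{I_1}_i<\rho s^{I_1}_k,\ \ y^{I_j}_k\ge\tau\ \forall j\ge2\big]\le C(\rho/\tau)\Pr[E_\bI].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In each part we apply Lemma~\ref{lem:dil}, with $B$ the event on the left and $E=E_\bI$. Start from a configuration in $B$. Let $h_j$ be the signed distance to $\aff F_{I_j}$ that is nonnegative at all points. Both motions below fix these $p$ hyperplanes.

(a) Expand $a_k$ about $a_i$, with $T=\tau\le1/L$, and write $\delta=1-e^{-t}$. The facet $F_{I_1}$ grows and the other facets do not change. For $j\ge2$ the new value of $h_j(a_k)$ is $e^t(h_j(a_k)-\delta h_j(a_i))$. This is nonnegative, because $h_j(a_k)\ge\tau h_j(a_i)$ and $\delta\le\tau$. Hence $E_\bI$ is preserved.

It remains to bound the return times. Regard the original barycentric coordinates $y_i,y_k$ as affine functions on the line $W\cap\aff F_{I_1}$, with slopes $\dot y_i,\dot y_k$. At time $t$ they become $y_i+\delta y_k$ and $e^{-t}y_k$. Let $e_t\supseteq e_0$ be the first edge at time $t$, and let $Y=\max_{e_t}y_k>0$.

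If $t$ is a return time, then $y_i+\delta y_k<\rho Y$ at the midpoint of $e_t$. Therefore
\[
0\le y_i+\delta y_k\le2\rho Y\qquad\text{on }e_t.
\]
Suppose also that $\delta\ge4\rho$. Since $y_i\ge0$ on $e_0$, we get $y_k\le Y/2$ there. So $y_k$ varies by at least $Y/2$ on $e_t$, while $y_i+\delta y_k$ varies by at most $2\rho Y$. This means $\dot y_k\ne0$ and $|\dot y_i/\dot y_k+\delta|\le4\rho$.

The possible values of $\delta$ thus lie in two intervals of total length $12\rho$. As $d\delta/dt\ge1/2$, the return times have measure at most $24\rho$.

(b) Contract $a_i$ toward $a_k$, with $T=\tau/2$. The facet $F_{I_1}$ does not change, and $a_i$ stays on its inner side. For $j\ge2$, the old midpoint of edge $I_j$ has its coordinates $(y_i,y_k)$ replaced by $(e^ty_i,\ y_k-(e^t-1)y_i)$. These are nonnegative because $e^t-1\le\tau\le y_k$. Hence $E_\bI$ is preserved. At time $t$ we have $h_1(a_i)\ge(1-e^{-t})h_1(a_k)$, so all return times are at most $2\rho$.
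\end{proof}

\subsection{Proof of Lemma~\ref{lem:most}}

\paragraph{Soundness}
Condition on $A$ and on an edge $I_1$ that is not sound, and fix an index $i$ that witnesses this. If $i\notin I_1$, then $f_i\le1-\eta$, so $i\notin U$ with probability at least $\eta^{p-1}$. If $i\in I_1$, then $f_i\ge\eta$, so $i\in V$ with probability at least $\eta^{p-1}$. Summing Lemmas~\ref{lem:slack} and~\ref{lem:mult} over all tuples, with $\eps=\tau$, gives
\[
\eta^{p-1}\,\nu[\cG,\ I_1\text{ not sound}]\le C\tau Lpd^2\ln n+n^{-9pd}\le\eta^p/100
\]
when $c$ is small. Thus $\nu[\cG,\ I_1\text{ not sound}]\le\eta/100$.

Let $\cG'$ be the event that $\cG$ holds and at most a fraction $\eta/2$ of the edges fail to be sound. By Markov's inequality, $\nu[\cG\setminus\cG']\le0.02$.

\paragraph{Ratios}
Condition on $A\in\cG'$ and on an edge $I_1$ that is sound but not good. Fix a pair $i,k$ that witnesses this. There are two cases.

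Suppose $i,k\in I_1$ are light and $y^{I_1}_i<\rho y^{I_1}_k$. Then $y^{I_1}_i<\tau$, so soundness forces $f_i<\eta$. The fraction of edges that are sound and avoid both $i$ and $k$ is at least
\[
1-\eta/2-\eta-(1-2\eta)=\eta/2.
\]
Each such edge $J$ has $s^J_k\ge\tau$.

Suppose instead that $i,k\notin I_1$ are heavy and $s^{I_1}_i<\rho s^{I_1}_k$. Then soundness forces $f_i>1-\eta$. The fraction of edges that are sound and contain both $i$ and $k$ is at least
\[
1-\eta/2-\eta-2\eta\ge\eta/2.
\]
Each such edge $J$ has $y^J_k\ge\tau$.

In either case, with conditional probability at least $(\eta/2)^{p-1}$, the tuple satisfies one of the events of Lemma~\ref{lem:ratio}. For a fixed tuple there are at most $2d^2$ such events, because $i$ and $k$ both lie in $I_1$ or both lie in $I_2$. Therefore
\[
\nu[\cG',\ I_1\text{ sound but not good}]\le(2/\eta)^{p-1}\cdot2Cd^2\rho/\tau\le0.01.
\]
Finally $\nu[\neg\cG]\le0.01$. The four failure probabilities add up to less than $0.1$. \qed

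\section{Lower Bound on the Moments}

Notation in this section is independent of Sections 2--5. We prove the following quantitative form of Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:quant}
There are absolute constants $C_0,C_1>0$ with the following property. For every integer $k\ge1$ and every sufficiently large multiple $m$ of $4$, there is an instance with $n=2d=O(km)$ and $\sigma=m^{-k-C_0}$ such that
\[
\Pr[N\ge(m/2)^k]\ge1/2\qquad\text{and}\qquad\Pr[N\ge(m/2)^{2k}]\ge m^{-C_1k^3}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $k=\lceil(2C_0+2)/\eps\rceil$ and $p=\lceil C_1k^3\rceil$. For large $m$ we get $n\le m^2\le\sigma^{-\eps}$, $\E N\ge m^{k-1}\ge\sigma^{-1+\eps}$ and $\|N\|_p\ge m^{2k-2}\ge\sigma^{-2+\eps}$.
\end{proof}

From now on $m$ is large in terms of $k$; in particular $m\ge3^k$. We write $\poly$ for a quantity bounded by $m^{O(1)}$, where the exponent depends on neither $k$ nor $C_0$.

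\subsection{An Oscillating Program}

Let $h_l=(3m)^{-l}$. For integers $|j|\le m$, let
\[
\ell_j(z)=\frac{jz}m-\frac{j^2}{2m^2}=\frac{z^2}2-\frac{(z-j/m)^2}2.
\]
The \emph{oscillator} has the $K=2k+1$ variables $z_0,u_1,v_1,\dots,u_k,v_k$. For $l\ge1$ we abbreviate $z_l=m^2(u_l-v_l)/h_l$. Given a parameter $\lambda\in\R$, the program is
\begin{align*}
\text{maximize}\quad&\lambda z_0-\textstyle\sum_{l=1}^kh_l(u_l+v_l)\\
\text{subject to}\quad&u_l\ge h_l\ell_j(z_{l-1})\quad(j\text{ even}),\qquad v_l\ge h_l\ell_j(z_{l-1})\quad(j\text{ odd}),\qquad l\in[k],\\
&|z_0|\le1/2,\qquad\text{all variables in }[-2,2].
\end{align*}
All constraint coefficients have absolute value at most $m$.

Let $\eps_0=h_k/(8m^2)$. A vector is a \emph{near-solution for $\lambda$} if it is optimal after every right-hand side and every objective coefficient has been changed by at most $\eps_0$. A real function on an interval \emph{alternates $q$ times} if there are $q+1$ successive points at which it is alternately at most $-1/4$ and at least $1/4$, starting with either.

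\begin{lemma}\label{lem:osc}
Every near-solution has $|z_k|\le1$. Consider a continuous curve of parameters $\lambda$ and near-solutions for them. If $\lambda$ alternates $q$ times along it, then $z_k$ alternates $q(m/2)^k$ times.
\end{lemma}

\begin{proof}
Fix the changes to the data, and first drop the box $[-2,2]^K$. The program is feasible, since $u_l,v_l$ can be chosen in increasing order of $l$.

Let $\alpha_l$ and $\beta_l$ be the total multipliers on the even and on the odd rows of level $l$. In row $j$ of level $l+1$, the variables $u_l$ and $v_l$ have opposite coefficients of size $|j|/3$. The dual equations for these two variables therefore read
\[
\alpha_l=h_l'+\theta_l,\qquad\beta_l=h_l''-\theta_l,\qquad|\theta_l|\le\tfrac m3(\alpha_{l+1}+\beta_{l+1}).
\]
Here $h_l'$ and $h_l''$ are within $\eps_0$ of $h_l$, the number $\theta_l$ is determined by the multipliers of level $l+1$, and $\theta_k=0$. Adding the equations gives $\alpha_l+\beta_l\le3h_l$. Hence $|\theta_l|\le h_l/3$ and $\alpha_l,\beta_l>0$.

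These equations can thus be solved with nonnegative multipliers in decreasing order of $l$. The equation for $z_0$ can then be met with the multipliers of $|z_0|\le1/2$. So an optimum exists. By complementary slackness, every optimum has a tight even row and a tight odd row at every level.

Let $f=\max_{j\text{ even}}\ell_j$, $g=\max_{j\text{ odd}}\ell_j$ and $\varphi=m^2(f-g)$. Then $u_l$ and $v_l$ are within $\eps_0$ of $h_lf(z_{l-1})$ and $h_lg(z_{l-1})$, so
\begin{equation}\label{eq:saw}
|z_l-\varphi(z_{l-1})|\le1/4.
\end{equation}
On $[-1,1]$ we have $|f|,|g|,|\varphi|\le1/2$, and $\varphi(j/m)=(-1)^j/2$. By induction $|z_l|,|u_l|,|v_l|\le1$ for all $l$. Restoring the box therefore does not change the set of optima.

The rows of level $1$ contribute at most $3h_1^2$ to the dual equation for $z_0$. So $\lambda\ge1/4$ makes the upper bound on $z_0$ tight, and $\lambda\le-1/4$ makes the lower bound tight. Hence $z_0$ alternates at least as often as $\lambda$. In each alternation of $z_{l-1}$, continuity makes it pass in order through the $m/2+1$ values $j/m$ with $|j|\le m/4$. By \eqref{eq:saw} this gives $m/2$ alternations of $z_l$.
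\end{proof}

Add $2$ to every variable, and write the oscillator as
\[
\max\{(c+\lambda e)^\T\xi:B\xi\le b,\ \xi\ge0\},\qquad B\in\R^{r\times K},\quad r=O(km).
\]
The system $B\xi\le b$ includes the upper bounds $\xi\le4$, and $z_k(\xi)$ is still a linear function. Let $\xi^0$ correspond to $z_0=0$ and $u_l=v_l=1$. It has slack at least $1/2$ in every constraint, and $z_k(\xi^0)=0$.

\subsection{Construction of the Instance}

Let $\kappa=\sigma^2$, $d=K+r$ and $x=(\xi,\zeta)\in\R^K\times\R^r$. Consider the program
\begin{align}
\text{maximize}\quad&(c+\lambda e)^\T\xi-b^\T\zeta\notag\\
\text{subject to}\quad&b-B\xi\ge0,\qquad\xi\ge0,\label{eq:rowsA}\\
&\zeta\ge0,\label{eq:rowsB}\\
&B^\T\zeta-\kappa\,(c+z_k(\xi)e)\ge0.\label{eq:rowsC}
\end{align}
It has $n=2d$ constraints. For fixed $\xi$, the vector $\zeta/\kappa$ solves the dual of an oscillator with parameter $z_k(\xi)$.

Let $\Gamma=3\sum_{i,j}|B_{ji}|$. Let $\zeta^0$ equal $\Gamma$ on the rows $\xi\le4$ and $1$ elsewhere, and put $x^0=(\xi^0,\zeta^0)$. Write each constraint as $\psi(x)\ge0$. Then $1/2\le\psi(x^0)\le\poly$ and $\|\nabla\psi\|\le\poly$. Since $c\le0$, the $i$th row $\psi_i$ of \eqref{eq:rowsC} has $\psi_i(x^0)\ge2\Gamma/3$. Consequently
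\begin{equation}\label{eq:mu}
\mu_{ij}=B_{ji}\zeta^0_j/\psi_i(x^0)\qquad\text{satisfies}\qquad\textstyle\sum_j|\mu_{ij}|\le2.
\end{equation}

Choose $D\le\poly$ so that all the vectors $\bar a_\psi=-\nabla\psi/(D\psi(x^0))$ have norm at most $1$. These are the means of our instance. Its plane $W$ is spanned by $(c,-b)$ and $(e,0)$. Write $a_\psi=\bar a_\psi-\sigma g_\psi$ with independent standard Gaussian vectors $g_\psi$. The inequality $a_\psi^\T D(x-x^0)\le1$ is the same as
\[
\tilde\psi(x):=\psi(x)+\sigma D\psi(x^0)\,g_\psi^\T(x-x^0)\ge0.
\]
We call the program with these constraints the \emph{perturbed program}.

\subsection{Perturbation Analysis}

We write $\Delta$ for any quantity bounded by $\sigma\cdot\poly$. Only a bounded number of these occur below, so we can fix $C_0$ large enough that each is at most $\eps_0$. The coefficients of $\kappa(c+z_k(\xi)e)$ are at most $\Delta$ in size. Let $\mathcal H$ be the event that $\|g_\psi\|\le m$ for all $\psi$. It fails with probability at most $ne^{-m^2/8}$.

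\begin{lemma}\label{lem:first}
On $\mathcal H$, the perturbed program has an optimum for every $|\lambda|\le1$. All its optimal primal and dual solutions have norm at most $\poly$, and the part $\xi$ of every optimum is a near-solution for $\lambda$.
\end{lemma}

\begin{proof}
The point $x^0$ is feasible. Let $x$ be a feasible point whose objective value is at least that of $x^0$. It satisfies $0\le\xi\le4$, $\zeta\ge0$ and $B^\T\zeta\ge0$ up to errors $\Delta(1+\|x\|)$. Therefore
\[
b^\T\zeta=(b-B\xi^0)^\T\zeta+(\xi^0)^\T B^\T\zeta\ge\|\zeta\|_1/2-\Delta(1+\|x\|).
\]
Comparing objective values gives $b^\T\zeta\le\poly\cdot(1+\|\xi\|)$. Together these yield $\|x\|\le\poly+\Delta\|x\|$, so $\|x\|\le\poly$. In particular an optimum exists.

The optimal multipliers, weighted by the slacks $\tilde\psi(x^0)\ge1/2$, sum to the optimality gap of $x^0$. They are therefore at most $\poly$ as well.

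Now read off the optimality conditions for $\xi$. At the optimum, the perturbations of \eqref{eq:rowsA} have values at most $\Delta$; treat them as changes of the right-hand side. Their gradients and the rows \eqref{eq:rowsB} and \eqref{eq:rowsC} contribute at most $\Delta$ to the dual equations for $\xi$; treat this as a change of the objective. What remains are the optimality conditions of a near-solution.
\end{proof}

The second oscillator needs a rare event. Let $g'_j$ and $g_i$ be the Gaussian vectors of the rows \eqref{eq:rowsB} and \eqref{eq:rowsC}, respectively. Let $\tilde\zeta(x)$ be the vector of perturbed slacks in \eqref{eq:rowsB}. The map
\[
\Phi:\ x-x^0\ \mapsto\ (\xi,\tilde\zeta(x))-x^0
\]
is linear and depends only on the $g'_j$. It is within $\Delta$ of the identity when all $\|g'_j\|\le m$. Let $X_0$ be the $(K+1)$-dimensional span of the vectors $(\xi,0)-x^0$, and let $X=\Phi^{-1}X_0$.

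With $\tilde g_i=g_i-\sum_j\mu_{ij}g'_j$, the perturbed rows \eqref{eq:rowsC} can be written as
\begin{equation}\label{eq:rewrite}
\tilde\psi_i(x)=(B^\T\tilde\zeta)_i-\kappa\,(c+z_k(\xi)e)_i+\sigma D\psi_i(x^0)\,\tilde g_i^\T(x-x^0).
\end{equation}
Let $\pi_X$ be the orthogonal projection onto $X$. Define $\mathcal T$ as the event that $\mathcal H$ holds and $\|\pi_X\tilde g_i\|\le\kappa$ for all $i\in[K]$.

\begin{lemma}\label{lem:prob}
$\Pr[\mathcal T]\ge m^{-C_1k^3}$.
\end{lemma}

\begin{proof}
By \eqref{eq:mu}, $w_i=\sum_j\mu_{ij}g'_j$ is a centred Gaussian vector with covariance at most $4I$. By Markov's inequality and the Gaussian tail bound, with probability at least $1/2$ we have $\|\pi_{X_0}w_i\|\le4(K+1)$ for all $i$ and $\|g'_j\|\le m$ for all $j$. In that case $\|\pi_X-\pi_{X_0}\|\le\Delta$, and so $\|\pi_Xw_i\|\le4K+5$.

Given the $g'_j$, the vectors $\pi_Xg_i$ are independent standard Gaussians in $X$. The probability that each lies within $\kappa$ of $\pi_Xw_i$ is at least $c_k\kappa^{K(K+1)}$, where $c_k>0$ depends only on $k$. Hence
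\[
\Pr[\mathcal T]\ge\tfrac12c_k\,m^{-2(k+C_0)K(K+1)}-ne^{-m^2/8}.
\]
For large $m$ this is at least $m^{-C_1k^3}$.
\end{proof}

\begin{lemma}\label{lem:secondosc}
Assume $\mathcal T$ and $|\lambda|\le1$. Let $x$ be an optimum of the perturbed program, and let $\xi'\in\R^K$ hold the multipliers of the rows \eqref{eq:rowsC} in an optimal dual solution. Then $\xi'$ is a near-solution for the parameter $z_k(\xi)$.
\end{lemma}

\begin{proof}
Use $(\xi,\tilde\zeta)$ as coordinates, which leaves the multipliers unchanged. By Lemma~\ref{lem:first}, the dual equations for $\tilde\zeta$ give a vector $\beta$ with
\begin{equation}\label{eq:kkt1}
B\xi'\le b+\beta,\qquad\tilde\zeta^\T(b+\beta-B\xi')=0,\qquad\|\beta\|\le\Delta.
\end{equation}

Next write $x-x^0=\Phi^{-1}((\xi,0)-x^0)+\Phi^{-1}(0,\tilde\zeta)$. The first summand lies in $X$ and has norm at most $\poly$. On $\mathcal T$, the last term of \eqref{eq:rewrite} is therefore at most $\Delta(\kappa+\|\tilde\zeta\|)$ in size. Let $w\ge0$ be the vector of the slacks \eqref{eq:rewrite}. There is a vector $\gamma$ with
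\begin{equation}\label{eq:kkt2}
B^\T\frac{\tilde\zeta}\kappa-\frac w\kappa=c+z_k(\xi)e+\gamma,\qquad w^\T\xi'=0,\qquad\|\gamma\|\le\Delta\Big(1+\frac{\|\tilde\zeta\|}\kappa\Big).
\end{equation}
Equations \eqref{eq:kkt1} and \eqref{eq:kkt2} say that $\xi'\ge0$ is optimal for the oscillator with parameter $z_k(\xi)$ and with changes $\beta$ and $\gamma$.

It remains to bound $\gamma$. Take the inner product of the first equation in \eqref{eq:kkt2} with $\xi'-\xi^0$. The left side becomes
\[
\big(\tilde\zeta^\T(b+\beta-B\xi^0)+w^\T\xi^0\big)/\kappa\ \ge\ \|\tilde\zeta\|_1/(4\kappa).
\]
Since $|z_k(\xi)|\le1$, the right side is at most $\poly+\Delta\|\tilde\zeta\|/\kappa$. So $\|\tilde\zeta\|/\kappa\le\poly$, and $\|\gamma\|\le\Delta\le\eps_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quant}}

Assume $\mathcal H$, and let $\lambda$ run from $-1$ to $1$. By non-degeneracy, the optimal primal--dual pairs of the perturbed program form a continuous piecewise linear curve. It has one piece for each optimal basis, on which $x$ is constant, and one piece for each pivot step, on which the multipliers are constant.

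Each optimal basis spans a facet of the convex hull of the points $a_\psi$. This facet meets $W$, because its cone contains a nonzero objective vector from $W$. So there are at most $N$ such bases. Consequently a linear function of $x$ alone, or of the multipliers alone, alternates at most $N$ times along the curve.

The parameter $\lambda$ alternates once. By Lemmas~\ref{lem:first} and~\ref{lem:osc}, $z_k(\xi)$ alternates $(m/2)^k$ times. Thus $N\ge(m/2)^k$ on $\mathcal H$, an event of probability at least $1/2$. On $\mathcal T$, Lemmas~\ref{lem:secondosc} and~\ref{lem:osc} show that $z_k(\xi')$ alternates $(m/2)^{2k}$ times, so $N\ge(m/2)^{2k}$. Lemma~\ref{lem:prob} completes the proof. \qed

\end{document}
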